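# A Short Proof of the Diffeomorphism and Denseness Theorem for the Cayley Parametrization of the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Kume and Yamada that the generalized left-localized Cayley transform identifies an open dense subset of the Stiefel manifold with a vector space. All parts of the theorem, including the inversion formulas, follow from two observations: (i) one block identity determines the transform, its range and its behavior at infinity; (ii) turning one vector of a singular frame lowers the dimension of a kernel by one. The proof needs no block inversion formula, no normal form of orthogonal matrices, and no connectedness or analyticity. It also gives sharp bounds on the determinant that defines the singular points.

## 1. Introduction

For integers $1\le p\le N$, let $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$ be the Stiefel manifold, and let $\mathrm O(N):=\mathrm{St}(N,N)$. The theorem studied here is motivated by the following problem.

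**Problem 1.1.** Minimize a continuous function $f:\mathbb R^{N\times p}\to\mathbb R$ over $\mathrm{St}(p,N)$.

For $p=N$, the constraint can be removed on each component of $\mathrm O(N)$ with the inverse Cayley transform centered at $S\in\mathrm O(N)$,

$$\varphi_S^{-1}(V):=S(I-V)(I+V)^{-1}=2S(I+V)^{-1}-S, \tag{1}$$

where $V$ ranges over the space $Q_{N,N}$ of real skew-symmetric $N\times N$ matrices [1]. For $p<N$, one keeps the first $p$ columns of (1) and restricts $V$ to a subspace $Q_{N,p}$. Kume and Yamada [2, Proposition 2.2 and Theorem 2.3] proved that the resulting map is a diffeomorphism onto an open dense subset of $\mathrm{St}(p,N)$, and they described that subset. Hence Problem 1.1 has the same infimum as an unconstrained problem over $Q_{N,p}$.

This parametrization has appeared in several fields. It was proposed for optimization in [3] and for the representation of orthogonal matrices in [4]. Jauch, Hoff and Dunson [5, Section 3.1] record its inverse and state that its image has full measure. In topology, the image is the open stratum of Miller's filtration [6], and the diffeomorphism is a case of [7, Theorem A]. Recently, Tian et al. [8] used it for quasi-Newton methods.

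The proof in [2] inverts block matrices, checks both compositions of the two maps, and transfers denseness from the orthogonal group. It is natural to ask how much of this is needed. We show that two short lemmas suffice:

(i) the relation between a frame and its coordinates is a linear equation in either one, and it can be completed to a block triangular factorization (Lemma 2.4);

(ii) a singular frame becomes nonsingular after at most $p$ arbitrarily small moves of a single vector (Lemma 2.5).

Appendices B and C deduce the full result from these lemmas. Beyond basic linear algebra and calculus, the only tool is the spectral theorem for Hermitian matrices (Appendix A). Section 3 compares the argument with earlier ones and identifies the borrowed ideas.

**Notation.** We write $I:=I_N$, and $J\in\mathbb R^{N\times p}$ for the first $p$ columns of $I$. The map $\Xi:\mathrm O(N)\to\mathrm{St}(p,N)$ is $\Xi(W):=WJ$. We split $S=[S_{\rm le}\ S_{\rm ri}]$ after column $p$, and $U_{\rm lo}$ denotes the last $N-p$ rows of $U$. We put $\operatorname{Skew}(X):=(X-X^{\mathsf T})/2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. If $p=N$, blocks with $N-p$ rows or columns are empty, and the empty determinant is $1$.

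## 2. Generalized left-localized Cayley transform

### 2.1. Definition and properties

**Definition 2.1** (The transform [2]). For $p\le N$ and $S\in\mathrm O(N)$, put

$$E_{N,p}(S):=\{U\in\mathrm{St}(p,N)\mid\det(I_p+S_{\rm le}^{\mathsf T}U)=0\},$$

$$Q_{N,p}:=\left\{\begin{bmatrix}A&-B^{\mathsf T}\\B&0\end{bmatrix}\ \middle|\ A=-A^{\mathsf T}\in\mathbb R^{p\times p},\ B\in\mathbb R^{(N-p)\times p}\right\}.$$

The map $\Phi_S:\mathrm{St}(p,N)\setminus E_{N,p}(S)\to Q_{N,p}$ sends $U$ to the matrix with blocks

$$\begin{aligned}
A_S(U)&:=2(I_p+S_{\rm le}^{\mathsf T}U)^{-\mathsf T}\operatorname{Skew}(U^{\mathsf T}S_{\rm le})(I_p+S_{\rm le}^{\mathsf T}U)^{-1},\\
B_S(U)&:=-S_{\rm ri}^{\mathsf T}U(I_p+S_{\rm le}^{\mathsf T}U)^{-1}.
\end{aligned}$$

The next two statements are Proposition 2.2 and Theorem 2.3 of [2], with the bounds (3) added.

**Proposition 2.2** (Inversion). *For $p\le N$ and $S\in\mathrm O(N)$, the map $\Phi_S$ is a diffeomorphism onto $Q_{N,p}$. If $V\in Q_{N,p}$ has blocks $A,B$, then the Schur complement $M:=I_p+A+B^{\mathsf T}B$ of $I+V$ is invertible, and*

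$$\Phi_S^{-1}(V)=\Xi\circ\varphi_S^{-1}(V)=2S(I+V)^{-1}J-S_{\rm le}=2(S_{\rm le}-S_{\rm ri}B)M^{-1}-S_{\rm le}. \tag{2}$$

*Proof.* See Appendix B. ∎

**Theorem 2.3** (Denseness). *Suppose that $p<N$ and $S\in\mathrm O(N)$.*

*(a) We have*
$$\mathrm{St}(p,N)\setminus E_{N,p}(S)=\Xi\circ\varphi_S^{-1}(Q_{N,p})=\Xi\circ\varphi_S^{-1}(Q_{N,N})=\Xi\big(\mathrm O(N)\setminus E_{N,N}(S)\big).$$

*(b) This set is open and dense in $\mathrm{St}(p,N)$.*

*(c) For all $S_1,S_2\in\mathrm O(N)$, the set $\mathrm{St}(p,N)\setminus(E_{N,p}(S_1)\cup E_{N,p}(S_2))$ is nonempty, open and dense in $\mathrm{St}(p,N)$.*

*(d) Let $g(V):=\det(I_p+S_{\rm le}^{\mathsf T}\Phi_S^{-1}(V))$ for $V\in Q_{N,p}$, and let $m:=\min\{p,\lfloor N/2\rfloor\}$. Then*

$$\frac{2^p}{(1+\|V\|_2^2)^{m}}\le g(V)\le\frac{2^p}{1+\|V\|_2^2}. \tag{3}$$

*In particular, $g>0$, and a sequence in $Q_{N,p}$ satisfies $g(V_n)\to0$ if and only if $\|V_n\|_2\to\infty$.*

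*Proof.* See Appendix C. ∎

### 2.2. Two key lemmas

We first remove the center. The linear isometry $U\mapsto S^{\mathsf T}U$ preserves $\mathrm{St}(p,N)$ and maps $E_{N,p}(S)$ onto $E_{N,p}(I)$, for every $p\le N$. Moreover, $\Phi_S(U)=\Phi_I(S^{\mathsf T}U)$ and $\varphi_S^{-1}=S\varphi_I^{-1}$. So we may take $S=I$ in every claim that involves a single center.

Write $K=K(U):=I_p+J^{\mathsf T}U$ and $Y:=U_{\rm lo}$. Then $E_{N,p}(I)$ consists of the frames with $\det K=0$, and

$$U+J=\begin{bmatrix}K\\Y\end{bmatrix},\qquad A_I(U)=K^{-\mathsf T}(K^{\mathsf T}-K)K^{-1},\qquad B_I(U)=-YK^{-1}, \tag{4}$$

where the last two formulas apply outside $E_{N,p}(I)$.

**Lemma 2.4** (Block identity). *Let $U\in\mathbb R^{N\times p}$ and $V=\begin{bmatrix}A&-B^{\mathsf T}\\B&C\end{bmatrix}\in Q_{N,N}$, with $A$ of size $p\times p$. Then $U=\Xi\circ\varphi_I^{-1}(V)$ if and only if*

$$(I+V)\begin{bmatrix}K&0\\Y&I_{N-p}\end{bmatrix}=\begin{bmatrix}2I_p&-B^{\mathsf T}\\0&I_{N-p}+C\end{bmatrix}. \tag{5}$$

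*In this case, $U\in\mathrm{St}(p,N)\setminus E_{N,p}(I)$ and*

$$\det K=\frac{2^p\det(I_{N-p}+C)}{\det(I+V)}>0. \tag{6}$$

*Proof.* By (1), $U=\Xi\circ\varphi_I^{-1}(V)$ is equivalent to $(I+V)(U+J)=2J$. This is the first block column of (5), and the second block column always holds. Taking determinants in (5) gives the equality in (6). Fact A.1 gives $U\in\mathrm{St}(p,N)$ and, applied to $V$ and $C$, the positivity in (6). ∎

**Lemma 2.5** (Turning one vector). *Let $p<N$, $U\in E_{N,p}(I)$ and $0<\theta<\pi$. Then some $U'\in\mathrm{St}(p,N)$ satisfies*
$$\|U'-U\|_F\le\theta\qquad\text{and}\qquad\dim\ker K(U')=\dim\ker K(U)-1.$$

*Proof.* Take a unit vector $x\in\ker K(U)$ and put $u:=Ux$. The unit vectors $Jx$ and $u$ satisfy $1+(Jx)^{\mathsf T}u=x^{\mathsf T}K(U)x=0$, so $Jx=-u$. Since $p<N$, there is a unit vector $z$ with $U^{\mathsf T}z=0$. Put

$$v:=(\cos\theta)u+(\sin\theta)z,\qquad U':=U+(v-u)x^{\mathsf T}.$$

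The matrix $U'$ agrees with $U$ on $x^\perp$ and sends $x$ to the unit vector $v$, which is orthogonal to $U(x^\perp)$. Hence $U'\in\mathrm{St}(p,N)$, and $\|U'-U\|_F=2\sin(\theta/2)\le\theta$.

From $Jx=-u$ and $u^{\mathsf T}U=x^{\mathsf T}$ we get

$$x^{\mathsf T}K(U')=x^{\mathsf T}-u^{\mathsf T}U'=(1-\cos\theta)\,x^{\mathsf T}.$$

Thus $\ker K(U')$ lies in $x^\perp$, where $K(U')$ and $K(U)$ agree. So $\ker K(U')=\ker K(U)\cap x^\perp$, which is a hyperplane in $\ker K(U)$. ∎

## 3. Relation to earlier proofs

**Remark 3.1** (Comparison with [2]). We use the numbering of the arXiv version.

(a) (Inversion). Appendix C of [2] computes $(I+V)^{-1}$ by the Schur complement formula and then verifies the range and the two compositions separately. The proof in [7] also starts from the block inverse and treats injectivity and surjectivity in turn. Here we solve the linear equation (5) for $V$ once. This proves bijectivity and produces the formulas of Definition 2.1.

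(b) (Range and behavior at infinity). For part (a) of the theorem, [2, Lemma D.1] uses a second block inversion to convert each element of $Q_{N,N}$ into an equivalent element of $Q_{N,p}$. Part (d) has a separate argument there. Here the conversion is unnecessary, and both parts come from (6).

(c) (Denseness). In [2], a frame is completed to an orthogonal matrix, perturbed in its real normal form, and projected back using part (a). The completion must be chosen with determinant $\det S$. Lemma 2.5 replaces this whole chain and depends on no other statement in this paper.

**Remark 3.2** (Other routes to denseness). A standard argument says that $\det K$ is a nonzero analytic function on a connected analytic manifold, so its zero set is nowhere dense. This is quick to state, but it rests on an analytic atlas, the identity theorem, and the connectedness of $\mathrm{St}(p,N)$, which is where $p<N$ enters. One can also count the dimensions of the strata in [6], after identifying them as vector bundles over Grassmannians. Lemma 2.5 needs only a unit vector orthogonal to the frame.

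These two routes also show that $E_{N,p}(S)$ has measure zero. That property is not part of Theorem 2.3, and we do not reprove it. It is stated in [5] and in [8, Proposition 2.3]. The latter quotes it from another work, whose proof we have not examined.

**Remark 3.3** (Origin of the ingredients).

(a) (Lemma 2.4). The equation $(I+V)(U+J)=2J$ is the familiar implicit, or Crank–Nicolson, form of the Cayley transform (see, e.g., [9]). Formula (6) is an instance of Jacobi's identity for complementary minors. It appears, with the constant left unspecified, in Neretin [10, Section 2.4].

(b) (Lemma 2.5). The integer $\dim\ker K(U)=\dim\ker(U+J)$ is the one that defines Miller's filtration [6]. Changing an eigenspace of an isometry one dimension at a time is the method of the Cartan–Dieudonné theorem (see [11]). Moving one eigenvalue by a rank-one update is also classical (see [12]).

The contribution here is the use of these devices to shorten the proof. We have not seen the denseness argument of Lemma 2.5 elsewhere.

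**Remark 3.4** (Sharpness of (3)). The proof in [2] gives (3) with exponents $N/2$ and $1/2$ in place of $m$ and $1$. The bounds (3) are attained at every value of $\|V\|_2$. Indeed, let $e_j$ be the standard basis vectors. For $s\ge0$ and $1\le r\le m$, the matrix
$$V:=s\sum_{j=1}^r\big(e_{N+1-j}e_j^{\mathsf T}-e_je_{N+1-j}^{\mathsf T}\big)\in Q_{N,p}$$
has $\|V\|_2=s$ and, by (6), $g(V)=2^p(1+s^2)^{-r}$. Take $r=m$ and $r=1$.

## 4. Conclusion

We have proved the inversion and denseness results of Kume and Yamada for all centers and all admissible dimensions. One block identity yields the diffeomorphism, its range and sharp determinant bounds. One rank-one perturbation, applied at most $p$ times, yields denseness.

## Appendix A. Basic facts on skew-symmetric matrices

**Fact A.1.** *A real skew-symmetric $n\times n$ matrix $V$ has even rank $2r$, and*

$$1+\|V\|_2^2\le\det(I_n+V)\le(1+\|V\|_2^2)^r.$$

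*Moreover, $(I_n-V)(I_n+V)^{-1}$ is orthogonal.*

*Proof.* Since $iV$ is Hermitian and $V$ is real, $V$ is unitarily diagonalizable and its nonzero eigenvalues form pairs $\pm is_1,\dots,\pm is_r$ with $s_j>0$. Thus $\det(I_n+V)=\prod_j(1+s_j^2)$ and $\|V\|_2=\max\{0,s_1,\dots,s_r\}$, which gives the bounds. For the last claim, $w^{\mathsf T}Vw=0$ shows that $(I_n+V)w$ and $(I_n-V)w$ have the same length for every $w\in\mathbb R^n$. ∎

## Appendix B. Proof of Proposition 2.2

Take $S=I$, as in Section 2.2.

**(I) Bijectivity.** By Lemma 2.4, $\Xi\circ\varphi_I^{-1}$ maps $Q_{N,p}$ into $\mathrm{St}(p,N)\setminus E_{N,p}(I)$. Fix $U$ in the latter set. Then $K$ is invertible, and
$$K^{\mathsf T}K+Y^{\mathsf T}Y=(U+J)^{\mathsf T}(U+J)=K+K^{\mathsf T}.$$
By (5) with $C=0$, a matrix $V\in Q_{N,p}$ is a preimage of $U$ exactly when its blocks satisfy

$$(I_p+A)K-B^{\mathsf T}Y=2I_p,\qquad BK+Y=0. \tag{7}$$

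The second equation says $B=-YK^{-1}$. Given this, multiplying the first on the left by $K^{\mathsf T}$ gives the equivalent equation

$$K^{\mathsf T}AK=2K^{\mathsf T}-(K^{\mathsf T}K+Y^{\mathsf T}Y)=K^{\mathsf T}-K.$$

It has a unique solution $A$, which is skew-symmetric because the right-hand side is. So $U$ has exactly one preimage in $Q_{N,p}$, and by (4) that preimage is $\Phi_I(U)$.

**(II) Formulas and smoothness.** Step (I) and (1) give the first two equalities in (2). Substituting $Y=-BK$ into the first equation of (7) gives $MK=2I_p$. Hence $M$ is invertible, $K=2M^{-1}$ and $Y=-2BM^{-1}$, which is the last equality in (2). By Cramer's rule, $\Phi_I$ and $\Phi_I^{-1}$ are given by rational functions whose denominators do not vanish on their domains. Both are therefore smooth. ∎

## Appendix C. Proof of Theorem 2.3

Take $S=I$ in (a), (b) and (d).

**(a)** Proposition 2.2 and Lemma 2.4 give

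$$\mathrm{St}(p,N)\setminus E_{N,p}(I)=\Xi\circ\varphi_I^{-1}(Q_{N,p})\subset\Xi\circ\varphi_I^{-1}(Q_{N,N})\subset\mathrm{St}(p,N)\setminus E_{N,p}(I),$$

so these sets coincide. The case $p=N$ of Proposition 2.2 gives $\varphi_I^{-1}(Q_{N,N})=\mathrm O(N)\setminus E_{N,N}(I)$, and the remaining equality follows.

**(b)** The condition $\det K(U)\ne0$ is open. Starting from any $U\in E_{N,p}(I)$, at most $p$ applications of Lemma 2.5 produce a frame with invertible $K$ within distance $p\theta$ of $U$. Since $\theta$ can be arbitrarily small, denseness follows.

**(c)** By (b), removing $E_{N,p}(S_1)$ from a nonempty open subset of $\mathrm{St}(p,N)$ leaves a nonempty open set. The same is true when $E_{N,p}(S_2)$ is removed next. This proves all three claims.

**(d)** Formula (6) with $C=0$ reads $g(V)=2^p/\det(I+V)$. The nonzero entries of $V\in Q_{N,p}$ lie in its first $p$ rows or its first $p$ columns, so $\operatorname{rank}V\le\min\{2p,N\}$. Hence Fact A.1 applies with $r\le m$ and gives (3). The remaining claims follow at once from (3). ∎
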